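\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\bf Proof :}]}{\hfill$\Box$\endtrivlist}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathcal S}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sig}{sig}

\title{The Schur-Cohn Problem for Polynomials with Few Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of roots in the unit disk of an integer polynomial whose
coefficients and exponents are written in binary. For three terms, a formula of
\textsc{Bohl} gives this number in polynomial time. We prove that for four
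terms the problem is \#P-hard. We also find the threshold for the largest
modulus of a root: for four terms we compute it to $L$ bits in time polynomial
in $L$ and the input size, whereas for five terms this is NP-hard, and
\textsc{Schur} stability is coNP-hard.

The same construction applies to symmetric \textsc{Toeplitz} matrices with at
most eleven nonzero diagonals, whose order is written in binary. Computing
their signature is \#P-hard, and deciding their positive definiteness is
coNP-hard. Moreover, \textsc{Plaisted}'s problem of detecting a root of modulus
one remains NP-hard for eleven terms.
\end{abstract}

\section{Introduction}

Let $Z(P)$ be the number of roots in the open unit disk of a polynomial
$P\in\Z[X]$ of degree $d$. Since \textsc{Schur} \cite{SC} and \textsc{Cohn}
\cite{CO}, it has been known how to obtain $Z(P)$ by rational operations and
sign tests. The symmetric subresultants of \textsc{Brunie} and \textsc{Saux
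Picart} \cite{BSP} do this without fractions, in a number of arithmetical
operations which is quasi-linear in $d$. They also give the signature of a
Hermitian \textsc{Toeplitz} matrix of order $d$ at the same cost.

In stability theory, however, $P$ often has a large degree and very few terms.
The characteristic polynomial of a recurrence with $t$ delays,
\begin{equation}\label{rec}
x_N=a_1x_{N-e_1}+\cdots+a_tx_{N-e_t},
\end{equation}
has $t+1$ terms, and $d$ may be exponential in the length of its description.
For trinomials the dependence on $d$ can be avoided. In 1908 \textsc{Bohl}
\cite{BO} expressed $Z(P)$ as the number of integers in an explicit interval.
\textsc{Theobald} and \textsc{de Wolff} \cite{TW} have described the geometry
behind this formula, and they regard the extension of their results to general
supports as widely open. The stable trinomials are parametrized in \cite{BBN}.

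One would like to have such a shortcut for each fixed number of terms. Some
restriction is necessary, because \textsc{Plaisted} \cite{PL} proved that
detecting a root of modulus one of a sparse polynomial is NP-hard. But the
number of terms in his construction grows with the Boolean formula that it
encodes. To our knowledge, no hardness result on the location of complex roots
was known for any fixed number of terms. For real roots, \textsc{Koiran}
\cite{KO} counts those of a trinomial in polynomial time and asks about four
terms.

We show that, for the unit disk, the shortcut stops at three terms, unless
every \#P function is computable in polynomial time. Let $\rho(P)$ be the
largest modulus of a root of $P$. When both the coefficients and the exponents
are part of the input and are written in binary, the situation is the
following.

\begin{center}
\begin{tabular}{l|ccc}
 & 3 terms & 4 terms & 5 terms\\ \hline
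computing $Z(P)$ & polynomial & \#P-hard & \#P-hard\\
computing $\rho(P)$ to $L$ bits ($L$ in unary) & polynomial & polynomial & NP-hard
\end{tabular}
\end{center}

\noindent The first column follows from classical results; the other two are
our contribution. We obtain also that the asymptotic stability of the scalar
recurrence (\ref{rec}) is coNP-hard for four delays, and that computing the
\textsc{Mahler} measure of a quadrinomial to $L$ bits is \#P-hard. Finally, we
bound the number of terms in \textsc{Plaisted}'s theorem by eleven, and we prove
that the signature problem is \#P-hard for \textsc{Toeplitz} matrices given by
their order, in binary, and eleven diagonals.

The hardness proofs rest on one observation. The zeros of
$2\cos\ell\theta-\cos(\ell-1)\theta$ are almost equally spaced, and near the
origin their deviation from equal spacing is cubic. A single term of much
higher frequency magnifies this deviation until it tests a cubic congruence. We
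encode subset sums in such a congruence by adapting the method that
\textsc{Manders} and \textsc{Adleman} \cite{MA} introduced for quadratic
congruences. Our algorithm for quadrinomials combines \textsc{Laguerre}'s polar
derivative \cite{MD} with the alternative used by \textsc{Lenstra} \cite{LE} in
integer programming: either a lattice meets a given ellipsoid, or few of its
layers come near it.

Section 2 fixes the notations and prepares the congruence. Section 3 contains
the main construction and its consequences. The algorithms are given in Section
4, and Section 5 deals with \textsc{Toeplitz} matrices.

\section{Definitions and Notations}

\subsection{Sparse polynomials}

A polynomial is given by the list of its nonzero coefficients and of the
corresponding exponents, all in binary. The length of this list is its
\emph{size}. We allow rational coefficients, since denominators can be cleared.
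We write $|P|_1$ for the sum of the moduli of the coefficients. Roots are
counted with multiplicity, and $P$ is \emph{\textsc{Schur} stable} if
$\rho(P)<1$. Time is measured on a \textsc{Turing} machine, and all reductions
are deterministic. A precision $L$ is always written in unary. For $x\in\R$,
the distance from $x$ to $2\pi\Z$ is denoted by $\langle x\rangle$.

If $P$ does not vanish on the unit circle, $Z(P)$ is the winding number of
$\theta\mapsto P(e^{i\theta})$ around $0$. If $P$ has degree $d$, then
$|P'|<3d|P|_1$ for $|z|\le1+1/d$. Consequently,
\begin{equation}\label{annulus}
|P|\ge\mu>0\ \text{ on the unit circle}\quad\Longrightarrow\quad
P(z)\ne0\ \text{ for }\ \bigl||z|-1\bigr|\le\frac{\mu}{3d|P|_1}.
\end{equation}

\subsection{Subset sums and a cubic congruence}

An \emph{instance} is a list of positive integers $a_1,\dots,a_s,a$, with
$s\ge1$. We put
$$\sigma=\#\{x\in\{0,1\}^s:\ a_1x_1+\cdots+a_sx_s=a\}.$$
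Deciding whether $\sigma>0$ is NP-complete \cite{KA}, and computing $\sigma$ is
\#P-hard. For the latter, recall that counting the perfect matchings of a graph
is \#P-hard \cite{VA}. Number the vertices, take a base $\beta$ larger than the
number of edges, give the edge $\{u,v\}$ the weight $\beta^u+\beta^v$, and let
$a=\sum_u\beta^u$.

\begin{lemma}\label{cubic}
From an instance, one can compute in polynomial time positive integers $M$,
$C$, $H$ and $K=2^{s+4}H$, with $M\ge\max(K,2^{10})$, such that the set
$$\Sol=\{k\text{ odd}:\ |k|\le K,\ \ k^3\equiv Ck \pmod M\}$$
has exactly $2\sigma$ elements and is contained in $[-H,H]$.
\end{lemma}

\begin{proof}
For $1\le j\le s$, put $w_j=4^{j-1}+4^sa_j$ and $w_{s+j}=4^{j-1}$. Let $b$ be
the odd number $\sum_{j\le s}4^{j-1}+4^sa$. Suppose that
$x\in\{-1,0,1\}^{2s}$ satisfies $\sum x_jw_j=b$. Then $4^s$ divides
$\sum_{j\le s}(x_j+x_{s+j}-1)4^{j-1}$. The digits in this sum lie in $[-3,1]$,
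so they vanish one after the other. Hence $x_j\in\{0,1\}$ and $x_{s+j}=1-x_j$
for $j\le s$, and $\sum_{j\le s}a_jx_j=a$. The converse is clear. Therefore
\begin{equation}\label{ternary}
\textstyle\sum_j x_jw_j=\pm b
\end{equation}
has exactly $2\sigma$ solutions in $\{-1,0,1\}^{2s}$.

Let $B$ be the least power of $2$ exceeding $b+\sum w_j$. Let
$p_1,\dots,p_{2s}$ be the first odd primes, let $q_j$ be the least power of
$p_j$ with $q_j\ge s2^{s+8}B$, and put $\Pi=\prod q_j$. The congruence
$u_j\Pi/q_j\equiv w_j\pmod B$ has two solutions $u_j$ in $[1,2B]$. They differ
by $B$, so we can choose one which is prime to $p_j$. Define
$$t_j=u_j\Pi/q_j,\qquad H=\sum t_j,\qquad M=2B\Pi,$$
and let $C\in[1,M]$ satisfy $C\equiv H^2\pmod\Pi$ and $C\equiv b^2\pmod{2B}$.
All these numbers are computed in polynomial time. We have $H\le2^{-s-6}\Pi$,
hence $K\le\Pi/4$, and clearly $M\ge2^{10}$.

Let $|k|\le K$. As $H\equiv t_j\pmod{q_j}$ and $p_j\nmid 2t_j$, at most one of
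$k$, $k-H$, $k+H$ is divisible by $p_j$. Thus $\Pi$ divides $k^3-Ck$ if and
only if there is an $x\in\{-1,0,1\}^{2s}$ such that
$k\equiv x_jt_j\pmod{q_j}$ for every $j$, and this $x$ is then unique. These
congruences say that $k\equiv\sum x_jt_j\pmod\Pi$. Since $K+H<\Pi$, they are
equivalent to $k=\sum x_jt_j$. In particular, they imply $|k|\le H$.

Next, $k$ is odd and $2B$ divides $k^3-Ck$ if and only if
$k^2\equiv b^2\pmod{2B}$. Because $b$ is odd, this means that
$k\equiv\pm b\pmod B$. For $k=\sum x_jt_j$ it reads
$\sum x_jw_j\equiv\pm b\pmod B$, which is (\ref{ternary}) by the choice of $B$.
\end{proof}

\section{Hardness Theorem for four and five terms}

The following theorem turns an instance into a number of roots.

\begin{theorem}\label{main}
From an instance with $\sigma$ solutions, one can compute in polynomial time
integers $1<\ell<m$ and rational numbers $h,\eta\in(0,1)$ with the following
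properties.
\begin{enumerate}
\item The quadrinomial
$$P=(1+h^2)(1-X^{2m})+2X^{m+\ell-1}(2X-1)$$
satisfies $Z(P)=m+\ell-2\sigma$, and $|P|\ge\eta$ on the unit circle.
\item The polynomial with five terms
$$Q=(1+\eta)(2-X)+(1-\eta)X^{2\ell-1}(2X-1)+2\eta(1+h^2)X^{m+\ell}$$
satisfies $Z(Q)=2\sigma$, and $|Q|\ge\eta^2$ on the unit circle.
\end{enumerate}
\end{theorem}

\noindent\textbf{\underline{Preliminary work} :} With the integers of Lemma
\ref{cubic}, put
$$\lambda=M^5,\qquad \ell=\lambda-1,\qquad h=K/\lambda,\qquad\tau=2^{-s-3}.$$
Note that $h\le M^{-4}$, $\tau\le1/16$ and $\tau h=2H/\lambda\ge2/\lambda$.
Using an approximation of $\pi$, we compute an integer $n$ such that
\begin{equation}\label{defn}
n\equiv-\frac{4\lambda C}{M}\pmod{4\lambda},\qquad
\Bigl|n-\frac{16\lambda^4}{\pi^2M}\Bigr|\le4\lambda .
\end{equation}
Then $\lambda^3<n\le2\lambda^4/M$. We set $m=n+\lambda$ and $\eta=h^2/(4m)$.

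Write $e^{i\ell\theta}(2-e^{-i\theta})=R(\theta)e^{i\psi(\theta)}$, where
$$R(\theta)=\sqrt{5-4\cos\theta},\qquad
\psi(\theta)=\ell\theta+\sum_{j\ge1}\frac{\sin j\theta}{j2^j}.$$
The sums $\sum2^{-j}$, $\sum j^22^{-j}$ and $\sum j^42^{-j}$ are equal to $1$,
$6$ and $150$. Hence
\begin{equation}\label{psi}
1\le R(\theta)\le1+\theta^2,\qquad \lambda-2\le\psi'(\theta)\le\lambda,\qquad
|\psi(\theta)-\lambda\theta+\theta^3|\le\tfrac54|\theta|^5 .
\end{equation}
The function $\psi$ is odd and increasing, and $\psi(\pi)=\ell\pi$. So
$\cos\psi$ has exactly $2\ell$ zeros in $[-\pi,\pi]$. They are the points
$\theta_k$ defined by
$$\psi(\theta_k)=k\pi/2,\qquad k\text{ odd},\quad|k|<2\ell .$$
Put $\varphi_k=m\theta_k-k\pi/2$. These angles recognize the set $\Sol$.

\begin{lemma}\label{phase}
Let $k$ be odd, with $|k|<2\ell$.
\begin{itemize}
\item[(a)] If $k\in\Sol$, then $|\theta_k|$, $\langle n\theta_k\rangle$ and
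$\langle\varphi_k\rangle$ are at most $\tau h$.
\item[(b)] If $|k|\le K$ and $k\notin\Sol$, then $\langle n\theta_k\rangle$ and
$\langle\varphi_k\rangle$ are at least $4h$.
\item[(c)] If $|k|>K$, then $|\theta_k|\ge3h/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $\psi'$ give $\pi|k|/(2\lambda)\le|\theta_k|\le2|k|/\lambda$.
This proves (c). It also proves the first bound in (a), since
$\Sol\subset[-H,H]$.

Suppose now that $|k|\le K$. Put $y=k\pi/(2\lambda)$ and $Y=2M/\lambda$, so
that $|y|$ and $|\theta_k|$ are at most $Y$. By (\ref{psi}),
$|\lambda(\theta_k-y)-\theta_k^3|\le\frac54Y^5$. It follows first that
\begin{equation}\label{first}
|\varphi_k-n\theta_k|=\lambda|\theta_k-y|\le2Y^3\le1/\lambda .
\end{equation}
Therefore $|\theta_k^3-y^3|\le6Y^5/\lambda$, and then
$|\theta_k-y-y^3/\lambda|\le2Y^5/\lambda$. Multiplying by $n$, we get
$$\Bigl|n\theta_k-ny-\frac{ny^3}\lambda\Bigr|\le\frac{128}{M\lambda}.$$
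The two conditions in (\ref{defn}) give respectively
$$ny\equiv-\frac{2\pi Ck}M\pmod{2\pi},\qquad
\Bigl|\frac{ny^3}\lambda-\frac{2\pi k^3}M\Bigr|\le4Y^3\le\frac{32}{M\lambda}.$$
Thus, modulo $2\pi$, the angle $n\theta_k$ is within $1/\lambda$ of
$2\pi(k^3-Ck)/M$. By (\ref{first}), $\varphi_k$ is within $2/\lambda$ of it. We
conclude with $2/\lambda\le\tau h$ and $2\pi/M-2/\lambda\ge4h$.
\end{proof}

\noindent\textbf{\underline{Proof of (1)} :} We have
$P(e^{i\theta})=2e^{im\theta}f(\theta)$, where
$$f(\theta)=R\cos\psi+i\bigl(R\sin\psi-(1+h^2)\sin m\theta\bigr).$$
The real part of $f$ vanishes only at the $\theta_k$. With
$\chi_k=\sin(k\pi/2)=\pm1$, we find
$$f(\theta_k)=i\chi_kg_k,\qquad g_k=R(\theta_k)-(1+h^2)\cos\varphi_k .$$
We estimate $g_k$ in the three cases of Lemma \ref{phase}, using
$0.49x^2\le1-\cos x\le x^2/2$ for $|x|\le4h$.
\begin{itemize}
\item In case (a), $R(\theta_k)\le1+h^2/256$ and $\cos\varphi_k\ge1-h^2/512$,
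so $g_k\le-h^2/2$.
\item In case (b), $\cos\varphi_k\le1-4h^2$, so $g_k\ge3h^2$.
\item In case (c), $R(\theta_k)^2\ge1+4.4h^2$, so $R(\theta_k)\ge1+2h^2$ and
$g_k\ge h^2$.
\end{itemize}
Hence $|g_k|\ge h^2/2$ for every $k$, and the sign $\epsilon_k$ of $g_k$ is
$-1$ exactly when $k\in\Sol$.

Between $\theta_k$ and $\theta_{k+2}$, the point $\chi_kf$ travels from $ig_k$
to $-ig_{k+2}$ inside the left half-plane. Its argument therefore changes by
$\frac\pi2(\epsilon_k+\epsilon_{k+2})$. We add these contributions around the
circle, taking the indices modulo $4\ell$. The winding number of $f$ is
$$\frac12\sum_k\epsilon_k=\ell-\#\Sol=\ell-2\sigma,$$
and so $Z(P)=m+\ell-2\sigma$.

It remains to bound $f$ from below. Since $|f'|\le3\ell+2m\le3m$, we have
$|f|\ge h^2/4$ within distance $h^2/(12m)$ of each $\theta_k$. At every other
point of the circle, $\psi$ is at distance at least $(\lambda-2)h^2/(12m)$ from
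the odd multiples of $\pi/2$, so $|f|\ge|\cos\psi|\ge h^2/m$. Thus
$|f|\ge4\eta$ everywhere.

\medskip
\noindent\textbf{\underline{Proof of (2)} :} Put
$f_1=f+\eta(1+h^2)\cos m\theta$. Since $|f_1-f|\le2\eta$, we have
$|f_1|\ge2\eta$, and $f_1$ has the same winding number as $f$. Now
\begin{align*}
e^{-i\ell\theta}Q(e^{i\theta})
&=(1+\eta)Re^{-i\psi}+(1-\eta)Re^{i\psi}+2\eta(1+h^2)e^{im\theta}\\
&=2\bigl(\re f_1-i\eta\im f_1\bigr).
\end{align*}
This is the image of $f_1$ under an invertible real linear map which reverses
the orientation. Its winding number is therefore $2\sigma-\ell$, which gives
$Z(Q)=2\sigma$. Its modulus is at least $2\eta|f_1|\ge\eta^2$. This completes
the proof of Theorem \ref{main}.\hfill$\Box$

\medskip
We now draw the consequences. Let
$\mathfrak m(P)=\frac1{2\pi}\int_0^{2\pi}\log|P(e^{i\theta})|\,d\theta$ be the
logarithmic \textsc{Mahler} measure.

\begin{theorem}\label{hard}
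Consider integer polynomials with coefficients and exponents in binary.
\begin{enumerate}
\item For quadrinomials, even without roots on the unit circle, computing $Z$
is \#P-hard. Given $j$ and $L$, computing the $j$-th smallest modulus of a root
with relative error at most $2^{-L}$ is NP-hard.
\item For polynomials with five terms, deciding \textsc{Schur} stability is
coNP-hard. Given $L$, computing $\rho$ with relative error at most $2^{-L}$ is
NP-hard.
\item Given a quadrinomial and $L$, computing $\mathfrak m$ within $2^{-L}$ is
\#P-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P$ and $Q$ from Theorem \ref{main}. By (\ref{annulus}), we can compute a
rational $\gamma>0$ of polynomial length such that neither of them has a root
with $\bigl||z|-1\bigr|\le\gamma$. So polynomially many bits of a root modulus
are enough to compare it with $1$.

The number $Z(P)$ determines $\sigma$, and the $(m+\ell)$-th smallest modulus
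of a root of $P$ is less than $1$ if and only if $\sigma=0$. This gives (1).
The reciprocal polynomial $X^{m+\ell}Q(1/X)$ is \textsc{Schur} stable if and
only if $\sigma=0$. This gives (2).

For (3), the function $u=zP'(z)/P(z)$ has mean $Z(P)$ on the unit circle, where
it is bounded by $U=\lceil2m|P|_1/\eta\rceil$. Clear the denominators of $P$,
and put $N=4U^2$. Both $NP+XP'$ and $NP$ are integer quadrinomials. Since
$|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, we have
$$\bigl|N\bigl(\mathfrak m(NP+XP')-\mathfrak m(NP)\bigr)-Z(P)\bigr|
\le U^2/N=1/4 .$$
So the two measures, known within $1/(10N)$, determine $Z(P)$.
\end{proof}

\noindent\textbf{Remark :} Write $Q/Q(0)=1-\sum_{j=1}^4a_jX^{e_j}$. All the
solutions of the corresponding recurrence (\ref{rec}) tend to zero if and only
if $\sigma=0$. This is the statement on four delays made in the introduction.

\section{Computation below the thresholds}

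We now show that four terms for $Z$, and five terms for the approximation of
$\rho$, are the exact thresholds. The notations of this section are independent
of those of Section 3.

\subsection{Trinomials}

Let $P=X^n+pX^t+q$, with $pq\ne0$, $0<t<n$ and $\gcd(n,t)=1$. Suppose that
$r^n$, $|p|r^t$ and $|q|$ are the sides of a nondegenerate triangle. Let
$\alpha$ and $\beta$ be the angles opposite to the first two sides.
\textsc{Bohl}'s theorem (\cite{BO}; see \cite[Theorem 3.2]{TW}) says that $P$
has as many roots in $|z|<r$ as there are integers in the open interval
$(c-w(r),c+w(r))$, where
$$c=\frac{n(\pi+\arg p-\arg q)-t(\pi-\arg q)}{2\pi},\qquad
w(r)=\frac{n\alpha+t\beta}{2\pi}.$$
We record its algorithmic form. Linear forms in logarithms are used here as in
\cite{KO}.

\begin{proposition}
For integer polynomials with at most three terms, $Z$ is computable in
polynomial time.
\end{proposition}

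\begin{proof}
Binomials are immediate. Removing a power of $X$ and the gcd of the exponents,
we reach the form above, with $p,q\in\Q$. For all $r<1$ close enough to $1$,
either one fixed side exceeds the sum of the two others, or the triangle is
nondegenerate. A trinomial has no triple root at $1$, so the derivatives of
order at most $2$ at $r=1$ tell us which case occurs.

In the first case, $Z(P)$ is the exponent of the dominant term, by
\textsc{Rouch\'e}'s theorem. In the second case, $2w(r)$ is the mean over
$\arg p$ of the number of roots in $|z|<r$, so $w$ is nondecreasing. Letting
$r$ increase to $1$, we see that the formula holds at $r=1$. As $2c\in\Z$, we
only have to compare $n\alpha+t\beta$ with the nearest multiple $j\pi$.

The cosines of $\alpha$ and $\beta$ are rational. So $e^{i\alpha}$ and
$e^{i\beta}$ have degree at most $2$ and logarithmic height $O(S)$, where $S$
is the input size. By the theorem of \textsc{Baker} and \textsc{W\"ustholz}
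\cite{BW}, the linear form in logarithms $i(n\alpha+t\beta-j\pi)$ is either
zero or of modulus at least $\exp(-c_0S^3)$, for an absolute constant $c_0$. A
numerical evaluation then decides the comparison.
\end{proof}

\subsection{Polar derivatives}

\begin{lemma}\label{polar}
Let $P=1-\sum_{j=1}^ta_jX^{e_j}$, with $1\le t\le3$, $0<e_1<\dots<e_t$ and
nonzero complex $a_j$. Suppose that $P$ has no root in $|z|\le1+\varepsilon$,
where $0\le\varepsilon\le1$. Then:
\begin{enumerate}
\item $|P|\ge(\varepsilon/2)^3$ on the closed unit disk;
\item $|a_j|\le e_t^2$ for every $j$;
\item the numbers $a_1,\dots,a_t$ and $-P(1)$ do not all have their argument in
$[-0.1,0.1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P_t=P$ and $P_{j-1}=P_j-XP_j'/e_j$. Then $P_0=1$, and
$$P_j=1-\sum_{k\le j}a_kX^{e_k}\prod_{l>j}\Bigl(1-\frac{e_k}{e_l}\Bigr),\qquad
\frac{P_{j-1}(z)}{P_j(z)}=\frac1{e_j}\sum_{P_j(\zeta)=0}\frac1{1-z/\zeta}.$$
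If $P_j$ has no root in $|z|\le1+\varepsilon$, this quotient has real part
greater than $1/2$ there. By descending induction, no $P_j$ has a root in that
disk. When $\varepsilon>0$ and $|z|\le1$, the quotient has modulus at most
$2/\varepsilon$, which gives (1). The leading coefficient of $P_j$ has modulus
at most $1$, and $1-e_j/e_l\ge1/e_t$ for $l>j$. This gives (2).

Suppose that (3) fails. Put $\beta_j=|\Arg(-P_j(1))|$ and
$v=P_j'(1)/(e_jP_j(1))$, so that $P_{j-1}(1)=(1-v)P_j(1)$ and $\re v<1/2$.
Since $-P_j'(1)$ is a positive combination of $a_1,\dots,a_j$, we have
$|\Arg v|\le\beta_j+0.1$. As long as this is less than $\pi/2$, the
inequalities $0<\re v<1-\re v$ imply $|\Arg(1-v)|\le|\Arg v|$. Hence
$\beta_{j-1}\le2\beta_j+0.1$. Starting from $\beta_t\le0.1$, the successive
bounds are $0.3$, $0.7$ and $1.5$. But $\beta_0=\pi$, a contradiction.
\end{proof}

\subsection{An ellipsoid of phases}

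Let $A=1-\sum_{j=1}^3a_jX^{e_j}$ have nonzero rational coefficients and
distinct positive exponents with gcd $1$. Write $a_j=p_j\exp(2\pi i\phi_j)$,
with $p_j>0$ and $\phi_j\in\{0,1/2\}$, and suppose that
$\delta=p_1+p_2+p_3-1$ is positive. Put $\mathbf e=(e_1,e_2,e_3)$ and
$\phi=(\phi_1,\phi_2,\phi_3)$. For $\xi\in\R^3$, define
$$\Phi(\xi)=1-\sum p_j\exp(2\pi i\xi_j),\qquad
q(\xi)=\sum\xi_j^2+\frac1\delta\sum p_j\xi_j^2
+\Bigl(\frac1\delta\sum p_j\xi_j\Bigr)^2 .$$
The values of $A$ on the unit circle are those of $\Phi$ on the union of lines
$\mathcal L=\phi+\R\mathbf e+\Z^3$. The next lemma shows that the single
quadratic form $q$ controls both the existence of a root and the places where
the curve of values can turn around $0$.

\begin{lemma}\label{ellipsoid}
\begin{enumerate}
\item If $q(\xi)\le10^{-4}$ for some $\xi\in\mathcal L$, then $A$ has a root in
the closed unit disk.
\item If $\xi\in[-\frac12,\frac12]^3$, $\re\Phi(\xi)\le\delta$ and
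$|\im\Phi(\xi)|\le\delta$, then $q(\xi)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A rotation of the variable changes $A$ into
$1-\sum p_j\exp(2\pi i\xi_j)X^{e_j}$, whose value at $1$ is $\Phi(\xi)$. We
have $2\pi|\xi_j|<0.1$, and
$$|-\Phi(\xi)-\delta|\le2\pi\Bigl|\sum p_j\xi_j\Bigr|+2\pi^2\sum p_j\xi_j^2
\le0.07\,\delta .$$
So $|\Arg(-\Phi(\xi))|<0.1$, and part (3) of Lemma \ref{polar} applies with
$\varepsilon=0$.

(2) For $|x|\le1/2$ we have $1-\cos2\pi x\ge8x^2$ and
$|2\pi x-\sin2\pi x|\le21x^2$. The first inequality gives
$8\sum p_j\xi_j^2\le\re\Phi(\xi)+\delta\le2\delta$. The second then gives
$2\pi|\sum p_j\xi_j|\le\delta+21\delta/4<2\pi\delta$. Hence
$q(\xi)\le\frac34+\frac14+1$.
\end{proof}

\subsection{The algorithm}

\begin{proposition}\label{test}
Let $P$ be a real polynomial with at most four terms and $P(0)=1$. Let
$\varepsilon\in(0,1/2]$ be rational, and put $\mu=\varepsilon^3/64$. Suppose we
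are given a rational polynomial $A$ with exactly four terms, such that $A(0)=1$
and $|P-A|_1\le\mu$. In time polynomial in the sizes of $A$ and $\varepsilon$,
one can output a true statement among the following two:
\begin{center}
{\rm(N)} $P$ has no root in $|z|\le1-\varepsilon$;\qquad
{\rm(Y)} $P$ has a root in $|z|\le1+\varepsilon$.
\end{center}
\end{proposition}

\begin{proof}
Let $\omega$ be the minimum of $|A|$ on the closed unit disk. If $\omega>\mu$,
then (N) holds. If $\omega\le4\mu$, then (Y) holds, by part (1) of Lemma
\ref{polar}.

\medskip\noindent\emph{Step 1.} Compute $\delta=|A|_1-2$. If
$\delta\le\varepsilon/2$, then $|1-P(z)|\le(1+\varepsilon)(1-\varepsilon)<1$
for $|z|\le1-\varepsilon$, and we output (N). Otherwise $\delta>4\mu$. We
divide the exponents of $A$ by their gcd, which does not change $\omega$, and
we use the notations of the previous subsection.

\medskip\noindent\emph{Step 2.} Equip the plane $\R^3/\R\mathbf e$ with the
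Euclidean norm defined by $\|\xi\|^2=\min_tq(\xi+t\mathbf e)$. The image of
$\Z^3$ is a lattice with a rational \textsc{Gram} matrix. \textsc{Gauss}
reduction gives, in polynomial time, a basis $(\mathbf e,\mathbf u,\mathbf v)$
of $\Z^3$ such that $\|\mathbf u\|\le\|\mathbf v\|$ and such that, in this
plane, $\mathbf v$ is at distance at least $\frac{\sqrt3}2\|\mathbf v\|$ from
$\R\mathbf u$.

If $\|\mathbf v\|\le1/100$, every point of the plane is within $1/100$ of the
lattice. Then $\omega=0$ by part (1) of Lemma \ref{ellipsoid}, and we output
(Y).

Otherwise, consider the lines
$$D_{x,y}=\phi+x\mathbf v+y\mathbf u+\R\mathbf e,\qquad(x,y)\in\Z^2,$$
whose disjoint union is $\mathcal L$. Let $\kappa$ be the
$\mathbf v$-coordinate of $\phi$. If $D_{x,y}$ contains a point where $q\le2$,
then $|x+\kappa|\le200$. We call an integer $x$ \emph{useful} if it satisfies
this inequality. There are at most $401$ useful integers.

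\medskip\noindent\emph{Step 3.} Compute $E\in\Q(i)[X]$ such that
$$E(\pm\tfrac12)=-1,\qquad
|E(t)-\exp(2\pi it)|\le\mu/(1+\delta)\quad\text{for }|t|\le\tfrac12 .$$
A rounded \textsc{Taylor} polynomial with an affine correction will do. Its
degree and the length of its coefficients are polynomial in the input size. On
the cube $[-\frac12,\frac12]^3$, put $\Psi(\xi)=1-\sum p_jE(\xi_j)$. This
extends to a continuous $\Z^3$-periodic function, with $|\Psi-\Phi|\le\mu$.

The closed curve $g(t)=\Psi(\phi+t\mathbf e)$, $t\in\R/\Z$, stays within $\mu$
of $A(\exp(2\pi it))$. The vector $\mathbf e$ is primitive and has no zero
coordinate. Hence $g$ is the concatenation of the arcs $g_{x,y}$ described by
$\Psi$ on the intersections of the lines $D_{x,y}$ with the cube, each taken
once.

Suppose that $|\Psi|\le3\mu$ at some point of the cube, or that $\Psi$ is real
and negative there. Since $\delta>4\mu$, part (2) of Lemma \ref{ellipsoid}
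gives $q\le2$ at this point. So such values occur on $g_{x,y}$ only if $x$ is
useful.

\medskip\noindent\emph{Step 4.} For each useful $x$, substitute
$\xi=\phi+x\mathbf v+y\mathbf u+t\mathbf e$ in the nine polynomials
$$\re\Psi,\qquad\im\Psi,\qquad|\Psi|^2-9\mu^2,\qquad\xi_j\pm\tfrac12,$$
and regard $y$ and $t$ as real variables. Compute a cylindrical algebraic
decomposition of the $(y,t)$-plane adapted to them. With two variables, this
takes time polynomial in their degrees and in the length of their coefficients
\cite{CL}. The $y$-axis is cut into polynomially many algebraic points and open
intervals. Over each of these cells, the sequence of signs met by the nine
polynomials as $t$ increases is constant and known. Over the unbounded cells,
the lines miss the cube. For each bounded cell, we compute the number of
integers that it contains.

We can thus decide whether $|g|\le3\mu$ somewhere. If so, $\omega\le4\mu$ and
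we output (Y).

\medskip\noindent\emph{Step 5.} In the remaining case, $|A|>2\mu$ on the unit
circle, and $Z(A)$ is the winding number of $g$. Take $\Arg$ in $(-\pi,\pi]$,
and attach to an arc avoiding $0$ the integer
$$\nu=\frac1{2\pi}\bigl(\text{variation of the argument}
-\Arg(\text{end})+\Arg(\text{start})\bigr).$$
This is the signed number of jumps of $\Arg$ along the arc. It depends only on
the sequence of signs of the real and imaginary parts, and it vanishes if the
arc avoids the negative real axis. The winding number of $g$ is
$\sum\nu(g_{x,y})$. Only the useful $x$ contribute, and $\nu(g_{x,y})$ is
constant on each cell of Step 4. So we can compute $Z(A)$.

If $Z(A)>0$, then $\omega=0$ and we output (Y). If $Z(A)=0$, then
$\omega>2\mu$ by the minimum principle, and we output (N).
\end{proof}

\begin{theorem}\label{easy}
Let $P$ be an integer polynomial with two, three or four terms. Then $\rho(P)$
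can be computed with relative error at most $2^{-L}$, in time polynomial in $L$
and in the size of $P$.
\end{theorem}

\begin{proof}
Let $S$ be the size of $P$. Let $V=1-\sum c_jX^{e_j}$ be its normalized
reciprocal polynomial, and let $d=\deg V$. The smallest modulus of a root of
$V$ is $r_0=1/\rho(P)$. It lies in $[2^{-S-1},2^{S+1}]$, by \textsc{Cauchy}'s
bound. Put $\varepsilon=2^{-L-3}$.

For a rational $r>0$, we can output a true statement among
$r_0>(1-\varepsilon)r$ and $r_0\le(1+\varepsilon)r$, as follows. First estimate
the numbers $\log|c_j|+e_j\log r$. Either we find that some $|c_j|r^{e_j}$
exceeds $d^2$, or we find that all of them are at most $2d^2$. In the first
case $r_0\le r$, by part (2) of Lemma \ref{polar}. In the second case, we
approximate the coefficients of $V(rX)$ by nonzero rationals, in polynomial
time. We add very small terms if there are fewer than four, and we apply
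Proposition \ref{test}.

Bisection now maintains an interval $[r_1,r_2]$ such that
$(1-\varepsilon)r_1<r_0\le(1+\varepsilon)r_2$. After $O(S+L)$ steps we have
$r_2\le(1+\varepsilon)r_1$, and $1/r_1$ is the required approximation.
\end{proof}

\noindent\textbf{Remark :} The algorithm does not always compute $Z$, in
agreement with Theorem \ref{hard}. When the lattice of Step 2 is dense, it
learns that there is a root and stops without counting.

\section{Application to \textsc{Toeplitz} matrices}

A \textsc{Toeplitz} matrix is now given by its order and by the positions and
values of its nonzero diagonals, all in binary. The signature $\sig$ of a real
symmetric matrix is the number of its positive eigenvalues minus the number of
its negative ones. We return to the notations of Section 3.

\subsection{A symbol with eleven terms}

Put $\Delta=1/(2n\lambda^2)$, and define
$$G(\theta)=(2-2\cos\theta)+(2-2\cos n\theta)-h^2,\qquad
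F(\theta)=h^2\Bigl(\frac{R\cos\psi}{\lambda\Delta}\Bigr)^2+G(\theta).$$
Since $R\cos\psi=2\cos\ell\theta-\cos(\ell-1)\theta$, we have
$F=\sum F_je^{ij\theta}$ with rational coefficients $F_j=F_{-j}$. They vanish
unless $|j|\in\{0,1,2\ell-2,2\ell-1,2\ell,n\}$. Distances below are taken
modulo $2\pi$.

\begin{proposition}\label{symbol}
We have $F(\theta)<0$ if $|\theta-\theta_k|\le(1-2\tau)\Delta$ for some
$k\in\Sol$. We have $F(\theta)>0$ if $|\theta-\theta_k|\ge(1+2\tau)\Delta$ for
every $k\in\Sol$.
\end{proposition}

\begin{proof}
We always have $G\ge-h^2$. So $F(\theta)\le0$ implies
$|\cos\psi|\le\lambda\Delta$, and then $\theta$ belongs to one of the intervals
$I_k=[\theta_k-2\Delta,\theta_k+2\Delta]$. These are disjoint, because the
$\theta_k$ are at least $\pi/\lambda$ apart. As $|G'|\le4n$, we have on $I_k$
$$|G-G(\theta_k)|\le8n\Delta=4/\lambda^2\le\tau^2h^2 .$$
If $k\notin\Sol$, Lemma \ref{phase} gives $G(\theta_k)\ge h^2$, and so $F>0$ on
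$I_k$.

If $k\in\Sol$, the same lemma gives $G(\theta_k)\le-(1-2\tau^2)h^2$. Hence
$$-h^2\le G\le-(1-3\tau^2)h^2<-(1-\tau)^2h^2\quad\text{on }I_k .$$
Let $\theta\in I_k$ and $t=|\theta-\theta_k|$. Then $|\theta|\le h$ and
$\lambda t\le1/\lambda$. Moreover
$|\cos\psi(\theta)|=|\sin(\psi(\theta)-\psi(\theta_k))|$ and $\tau\ge2/M$. So
(\ref{psi}) gives
$$(1-\tau)\lambda t\le R|\cos\psi|\le(1+\tau)\lambda t .$$
Thus $F<0$ when $(1+\tau)t\le(1-\tau)\Delta$, and $F>0$ when
$(1-\tau)t>\Delta$. Both assertions follow.
\end{proof}

\subsection{Signature, definiteness and roots of modulus one}

\begin{theorem}\label{toep}
\begin{enumerate}
\item For symmetric integer \textsc{Toeplitz} matrices with at most eleven
nonzero diagonals, given in binary as above, computing the signature is
\#P-hard, and deciding positive definiteness is coNP-hard.
\item For integer polynomials with at most eleven terms, with coefficients and
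exponents in binary, deciding whether there is a root of modulus one is
NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=20n/\Delta=40n^2\lambda^2$ and $W=2D\Delta/\pi$, so that $W>12n$. Let
$\mathcal T=(F_{j-k})$ be the \textsc{Toeplitz} matrix of order $D-n$. It is a
principal submatrix of the symmetric circulant matrix $\mathcal C$ of order $D$
whose eigenvalues are the numbers $F(2\pi j/D)$, $0\le j<D$.

Consider the number of negative eigenvalues of $\mathcal C$, and the number of
nonpositive ones. By Proposition \ref{symbol}, both lie between
$(1-2\tau)\sigma W-2\sigma$ and $(1+2\tau)\sigma W+2\sigma$. As $\sigma\le2^s$,
we have $2\tau\sigma\le1/4$ and $2\sigma\le n/2$. So both numbers are within
$W/4+n/2$ of $\sigma W$.

When we pass from $\mathcal C$ to $\mathcal T$, the numbers of positive and of
negative eigenvalues each decrease by at most $n$, by interlacing. Therefore
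$$\Bigl|\frac{D-\sig\mathcal T}2-\sigma W\Bigr|\le\frac W4+n<\frac W3,$$
and the signature of $\mathcal T$ determines $\sigma$. If $\sigma=0$, then
$F>0$, so $\mathcal C$ and $\mathcal T$ are positive definite. If $\sigma>0$,
then $\mathcal T$ has at least $3W/4-3n/2>0$ negative eigenvalues. Clearing
denominators, we obtain (1).

For (2), note that $F(\pi)\ge4-h^2>0$. By Proposition \ref{symbol}, $F$ has a
real zero if and only if $\sigma>0$. So the same is true of the existence of a
root of modulus one of $\sum F_jX^{n+j}$.
\end{proof}

\section{Conclusion}

Unless every \#P function is computable in polynomial time, no variant of the
\textsc{Schur-Cohn} algorithm counts the roots of a quadrinomial in the unit
disk in time polynomial in its size. In the same sense, \textsc{Bohl}'s formula
has no efficient extension. The largest root modulus can be approximated
efficiently with one more term, and becomes hard with the next.

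Some questions remain. Theorem \ref{easy} decides the stability of a
quadrinomial in polynomial time when $|\rho-1|$ is at least exponentially
small. We do not obtain an exact polynomial-time test for all quadrinomials,
because we lack a suitable lower bound for $|\rho-1|$ when it is not zero. We
do not claim that eleven is the least possible number in Theorem \ref{toep}.
Finally, our hard polynomials have coefficients which depend on the instance,
and the complexity of $Z(2+X^a+X^b+X^c)$ is not settled here.

\end{document}
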